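# How well can a general endpoint estimator do?

Claude

*Autonomous unpublished manuscript*

### The exact rates attainable with fixed weights

**Abstract.** The general endpoint estimator of Fraga Alves, Neves and Rosário is a linear combination of upper order statistics whose weights do not involve the extreme value index $\gamma$. For $\gamma<0$ its error is of larger order than that of the sample maximum. We determine all the rates, as powers of the number $k$ of order statistics used, that one array of weights can attain simultaneously over a set of values of $\gamma$. The criterion is the existence of a certain subharmonic function. One array is infinitely better than the maximum for every $\gamma\in[-1/2,0)$, and any such array is infinitely worse for every $\gamma<-1/2$. A gain by a power of $k$ throughout $[-\beta,0)$ is possible if and only if $\beta<1/2$. Given only that $\gamma\le-\alpha$, with $0<\alpha<1/2$, the usual factor $k^{-1/2}$ in the error is replaced by $k^{-\arccos(1-2\alpha)/\pi}$, and explicit weights attain this exponent.

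**Key words and phrases:** Extreme value theory, Endpoint estimation, L-statistics, Subharmonic functions, Harmonic measure

## 1 Introduction

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics (o.s.) of $n$ independent observations with distribution function $F$, and put $U(t):=F^{\leftarrow}(1-1/t)$. By the extreme value theorem, the non-degenerate limits of the normalized maximum form a family $G_\gamma$ indexed by the extreme value index (EVI) $\gamma$. We have $F\in\mathcal D(G_\gamma)$ exactly when, for some positive function $a$,
$$\lim_{t\to\infty}\frac{U(ty)-U(t)}{a(t)}=\frac{y^\gamma-1}{\gamma},\qquad y>0$$
(de Haan and Ferreira, 2006). The right endpoint $x^F:=U(\infty)$ is finite if $\gamma<0$ and may be finite if $\gamma=0$.

Let $k=k_n$ be intermediate, that is, $k\to\infty$ and $k/n\to0$. Fraga Alves and Neves (2014) introduced the estimator
$$\hat x^F:=X_{n,n}+X_{n-k,n}-\frac1{\log2}\sum_{i=0}^{k-1}\log\Bigl(1+\frac1{k+i}\Bigr)X_{n-k-i,n}\tag{1}$$
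for $\gamma=0$. Fraga Alves, Neves and Rosário (2017) proved that it is consistent for all $\gamma\le0$, and called it *general* because the same weights serve every EVI. Their Theorem 2 also shows that, for $\gamma<0$, its error is asymptotic to a positive multiple of $a(n/k)$. Under the same conditions the error of the maximum has the smaller order $a(n/k)k^\gamma$. Is this loss forced by the use of fixed weights? If not, what can the best fixed weights do?

The linear estimators of Robson and Whitlock (1964) and Cooke (1979) need no EVI, but do not improve the order of the error of the maximum. Cooke (1980) found the best weights for known $\gamma$ and fixed $k$. Csörgő and Mason (1989) also considered linear estimators, and Zhigljavsky and Žilinskas (2008) discuss the effect of a wrong index in the weights. Since Hall (1982) it has been known that a growing $k$ improves on the maximum when $-1/2<\gamma<0$, with an error of order $a(n/k)k^{-1/2}$. For unknown $\gamma$ such rates are reached by nonlinear statistics, which either estimate the EVI (de Haan and Ferreira, 2006, Section 4.5) or eliminate it (Girard et al., 2012). We know of no earlier fixed weights that improve the order of the maximum on an interval of EVIs, and of no lower bound for such weights.

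This paper answers the question at the level of exponents. Our starting point is that the bias and the variance of a linear estimator are governed by one entire function, evaluated on the real axis and on vertical lines respectively. Complex analysis has been applied in a related way to linear estimators in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). An exponent of arcsine type arises in the extrapolation of completely monotone functions (Brown and Grabovsky, 2024). The passage from subharmonic to entire functions is the standard method of Hörmander (1990).

Section 2 sets up the framework, and Section 3 states the main results. Section 4 gives explicit weights and compares them with the usual estimators. Section 5 concludes. The proofs are in Appendices A and B.

## 2 Semi-parametric approach with fixed weights

An *array* is a family of real numbers $w_{i,k}$, $1\le i\le k$, $k\ge1$, with $\sum_{i=1}^kw_{i,k}=1$. It defines an estimator, and an error relative to that of the maximum:
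$$\hat x_w:=\sum_{i=1}^kw_{i,k}X_{n-i+1,n},\qquad \Delta_n:=\frac{x^F-\hat x_w}{x^F-X_{n,n}}.$$
These are all the location equivariant linear functions of the top $k$ o.s. The estimator (1) is of this form, with $2k$ in place of $k$.

Write $\theta:=-\gamma\ge0$ and $Q(t):=x^F-U(t)$. We say that $(F,k)$ *satisfies* $(\mathrm C_\theta)$ if $F\in\mathcal D(G_{-\theta})$, $x^F<\infty$, $k$ is intermediate and
$$\sup_{y\ge1/2}\,y^{\theta-1/4}\Bigl|\frac{Q(yn/k)}{Q(n/k)}-y^{-\theta}\Bigr|=O(k^{-1/2}).$$

**Remark 1.** For $\theta>0$, this follows from the assumptions of Fraga Alves et al. (2017): the second order condition, with auxiliary functions $a_0,A_0$ and parameter $\rho\le0$, together with $\sqrt k\,A_0(n/k)=O(1)$. Indeed, take the uniform second order inequality of de Haan and Ferreira (2006, Theorem 2.3.6) at $y$ and subtract its limit as $y\to\infty$. This gives
$$Q(ty)/a_0(t)=y^{-\theta}/\theta+O\bigl(|A_0(t)|\,y^{-\theta+1/4}\bigr)$$
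uniformly in $y\ge1/2$. Dividing by the case $y=1$ yields $(\mathrm C_\theta)$. For $\theta=0$, the uniform inequality for $\Pi$-variation (ibid., Proposition B.2.17) shows that $\sqrt k\,a(n/k)=O(Q(n/k))$ suffices.

For lower bounds we only need the Beta model $F(x)=1-(1-x)^{1/\theta}$, $0<x<1$, which satisfies $(\mathrm C_\theta)$ for every intermediate $k$. Let $\xi_1<\xi_2<\cdots$ be the partial sums of independent standard exponential variables, and put
$$Z_k(\theta):=\sum_{i=1}^kw_{i,k}\,\xi_i^\theta,\qquad R_k(\theta):=\|Z_k(\theta)\|_2\big/\|\xi_1^\theta\|_2 .$$
The uniform o.s. can be represented as $\xi_i/\xi_{n+1}$, and these ratios are independent of $\xi_{n+1}$. Hence, in the Beta model, $R_k(\theta)$ is the root mean squared error of $\hat x_w$ divided by that of the maximum, for every $n\ge k$.

## 3 Attainable rates of convergence

All proofs for this section are in Appendix A. We write $y^+:=\max(y,0)$. A property holds *quasi-everywhere* (q.e.) if it holds outside a polar set, that is, a set of logarithmic capacity zero. Countable sets are polar, and non-degenerate intervals are not.

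**Theorem 2.** *Let $S\subset(0,\infty)$ be non-empty and $\sigma$-compact, for instance an interval, and let $g:S\to\mathbb R$ be continuous. The following are equivalent.*

1. *There is an array such that $\Delta_n=O_p(k^{-g(\theta)+\varepsilon})$ for every $\theta\in S$, every $(F,k)$ satisfying $(\mathrm C_\theta)$ and every $\varepsilon>0$.*
2. *There is an array such that $R_k(\theta)\le k^{-g(\theta)+o(1)}$ for every $\theta\in S$.*
3. *There is a subharmonic function $v$ on $\mathbb C$ such that $v(0)\ge0$, $v\le-g$ q.e. on $S$, and*
$$v(z)\le\bigl(\operatorname{Re}z-\theta+\tfrac12\bigr)^+-g(\theta)\qquad\text{for all }z\in\mathbb C,\ \theta\in S.\tag{2}$$

In this case we call the gain $g$ *attainable on* $S$. The three constraints on $v$ express equivariance, small bias and small variance, in that order. The maximum has gain $0$, and the estimator (1) has gain $-\theta$.

**Corollary 3.** *If $g$ is attainable on $S$, there is $c\in[0,1]$ such that $g(\theta)\le c\,(1/2-\theta)$ for all $\theta\in S$. If $S$ is polar, the converse holds.*

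The next theorem determines how widely one array can beat the maximum.

**Theorem 4.**

1. *There is an array such that $\Delta_n\to0$ in probability under $(\mathrm C_\theta)$ for every $\theta\in(0,1/2]$, and $\Delta_n\to1$ in probability under $(\mathrm C_0)$.*
2. *For any array, if $R_k(\theta)\to0$ for some $\theta>0$, then $R_k(\theta')\to\infty$ for every $\theta'>1/2$.*
3. *For each $\beta\in(0,1/2)$ there are $c>0$ and an array such that $\Delta_n=O_p(k^{-c\theta})$ under $(\mathrm C_\theta)$ for every $\theta\in(0,\beta]$, and $\Delta_n\to1$ in probability under $(\mathrm C_0)$.*
4. *For any array, if $R_k(\theta)\le k^{o(1)}$ for every $\theta\in(0,1/2)$, then $R_k(\theta)=k^{o(1)}$ for every $\theta\in(0,1/2)$.*

Parts 2 and 4 show that the ranges in parts 1 and 3 cannot be enlarged.

We now give the best common exponent over a set $S$, first on the scale $a(n/k)$ and then relative to the maximum. Let $W$ be a planar Brownian motion started at $0$. Let $\tau_b$ be the first positive time at which it meets $S$ or the line $\operatorname{Re}z=b-1/2$.

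**Theorem 5.** *Let $S\subset(0,\infty)$ be closed in $\mathbb R$, with $\alpha:=\min S<1/2$.*

1. *There is an array such that*
$$\hat x_w-x^F=O_p\bigl(a(n/k)\,k^{-\kappa+\varepsilon}\bigr)$$
*under $(\mathrm C_\theta)$, for all $\theta\in S$ and $\varepsilon>0$, if and only if*
$$\kappa\le\kappa(S):=\tfrac12P(W_{\tau_\alpha}\notin S).$$
*We have $\kappa(S)=1/2$ if and only if $S$ is polar. Moreover,*
$$\kappa\bigl([\alpha,\infty)\bigr)=\kappa_\alpha:=\frac1\pi\arccos(1-2\alpha).\tag{3}$$
2. *If $\beta:=\sup S<1/2$, the largest constant gain attainable on $S$ is $-E\operatorname{Re}W_{\tau_\beta}$, and it is positive.*

**Remark 6.** The estimator (1) is never below the maximum. Any array with this property has $w_{1,k}\ge1$, so $R_k(\theta)$ is bounded away from zero by Lemma 9 below. The property can be restored for any array by passing to $\max(\hat x_w,X_{n,n})$, which never increases the absolute error.

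## 4 Comparative study with explicit weights

Let $K_{\mathrm i\lambda}(s)=\int_0^\infty e^{-s\cosh u}\cos(\lambda u)\,du$ be the modified Bessel function of imaginary order. For $\alpha\in(0,1/2)$ take
$$w_{i,k}\ \propto\ \int_i^{i+1}t^{-\alpha-1/2}K_{\mathrm i\lambda}\Bigl(\frac12\log\frac{k+1}t\Bigr)dt,\qquad\lambda:=\frac{\log(k+1)}\pi .\tag{4}$$
The proofs for this section are in Appendix B.

**Proposition 7.** *For large $k$ the integrals in (4) have a positive sum, so the weights are well defined. Under $(\mathrm C_\theta)$ with $\theta>\alpha$,*
$$\hat x_w-x^F=O_p\bigl(a(n/k)\,k^{-\kappa_\alpha}\bigr).$$
*For $\theta=\alpha$ the same holds with an extra factor $\log k$.*

These weights improve the order of (1) for every $\theta\ge\alpha$, and that of the maximum for $\alpha\le\theta<\kappa_\alpha$. The table shows the exponent $r$ in the rate $a(n/k)k^{-r}$ at $\gamma=-\alpha$.

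| $\gamma$ | Estimator (1) | Maximum | Weights (4) | Moment, likelihood |
|---|---|---|---|---|
| $-0.05$ | 0 | 0.05 | 0.144 | 0.5 |
| $-0.10$ | 0 | 0.10 | 0.205 | 0.5 |
| $-0.20$ | 0 | 0.20 | 0.295 | 0.5 |
| $-0.40$ | 0 | 0.40 | 0.436 | 0.5 |

The last column presupposes $\sqrt k\,A_0(n/k)=O(1)$, which may force $k$ to be small. The weights (4) suppress all powers $t^{-\theta}$ with $\theta\ge\alpha$ at once, and so can do without this restriction.

**Corollary 8.** *Suppose that for every $b>\alpha$ there is a finite signed measure $\mu_b$ on $[\alpha,b]$ such that*
$$Q(t)=\int t^{-\theta}\mu_b(d\theta)+O(t^{-b}),\qquad t\to\infty.\tag{5}$$
*Then the weights (4) with $k=[n^{1-\delta}]$, $0<\delta<1$, give $\hat x_w-x^F=O_p(n^{-\kappa_\alpha+\delta})$. Condition (5) holds for the four simulation models of Fraga Alves et al. (2017) whenever $\gamma\le-\alpha$.*

Their Model 2 has $Q(t)\sim(t\log t)^\gamma$ and $\rho=0$. The restriction above then forces $k=n^{o(1)}$, and the standard rate $a(n/k)k^{-1/2}=n^{\gamma+o(1)}$ has the same exponent as the maximum. For $\gamma=-0.2$, the weights (4) with $\alpha=0.2$ improve this exponent from $0.2$ to $0.295$. Some improvement results from any $\alpha$ with $\alpha\le-\gamma<\kappa_\alpha$.

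## 5 Concluding remarks

- Fixed weights need not lose against the maximum. One array beats it on all of $-1/2\le\gamma<0$ and matches it in the Gumbel domain under $(\mathrm C_0)$.
- The exponent $1/2$ of the nonlinear estimators is out of reach as soon as the set of possible EVIs has positive capacity. The loss is a harmonic measure.
- When $\rho=0$, fixed weights can improve on the standard rate by a power of $n$.
- The results are asymptotic, and optimality refers to exponents. The arrays of Theorem 4 come from approximation theorems and are not proposed for practical use. Finite sample behaviour has not been studied here.

## 6 APPENDIX A: Proofs

We write $x=\operatorname{Re}z$, $w_i=w_{i,k}$ and
$$D_k(z):=\sum_{i=1}^kw_i\,i^z,\qquad\sigma_k^2(\theta):=\sum_{i=1}^kw_i^2\,i^{2\theta}.$$
The function $D_k$ is entire and $D_k(0)=1$. Constants $C$ do not depend on $k$. In Lemmas 9 and 11 they depend only on $\theta$, and can be chosen uniformly on compact sets.

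**Lemma 9.** *Let $\theta>0$, $T_j:=\sum_{i\le j}w_ii^\theta$ and $\mathcal N^2:=T_k^2+\sum_{j<k}T_j^2/j^2$. Then*
$$C^{-1}\mathcal N\le\|Z_k(\theta)\|_2\le\|Z_k(\theta)\|_4\le C\mathcal N.\tag{6}$$
*Consequently,*
$$C^{-1}|D_k(\theta)|\le R_k(\theta)\le C\bigl(|D_k(\theta)|+\sigma_k(\theta)\bigr),\tag{7}$$
$$|D_k(z)|\le C\,R_k(\theta)\,(1+|z|)\Bigl(k^{2(x-\theta)}+\int_1^kt^{2(x-\theta)}dt\Bigr)^{1/2},\qquad z\in\mathbb C.\tag{8}$$

**Proof:** Put $m_j:=E\xi_j^\theta=\Gamma(j+\theta)/\Gamma(j)$ and $M_j:=\xi_j^\theta/m_j$, so that $1\le\|M_j\|_2\le\|M_j\|_4\le C$. The ratios $V_j:=\xi_j/\xi_{j+1}$, $j<k$, and $\xi_k$ are independent, and $-j\log V_j$ is standard exponential. We have
$$d_j:=M_j-M_{j+1}=M_{j+1}\bigl(V_j^\theta/EV_j^\theta-1\bigr).$$
The bracket is centred, has variance $\theta^2/(j(j+2\theta))$, and has $L^4$ norm at most $C/j$. Hence $M_k,d_{k-1},\dots,d_1$ are the initial value and the successive increments of a martingale, and $C^{-1}/j\le\|d_j\|_2\le\|d_j\|_4\le C/j$.

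With $\tilde T_j:=\sum_{i\le j}w_im_i$, summation by parts gives
$$Z_k(\theta)=\tilde T_kM_k+\sum_{j<k}\tilde T_jd_j.$$
Orthogonality and Burkholder's inequality now give (6) with $\tilde{\mathcal N}$, formed from the $\tilde T_j$, in place of $\mathcal N$.

The numbers $\eta_j:=j^\theta/m_j$ are bounded above and away from zero, and $\eta_{j+1}/\eta_j=(1+1/j)^\theta/(1+\theta/j)=1+O(j^{-2})$. Therefore
$$|T_j|=\Bigl|\eta_j\tilde T_j+\sum_{i<j}(\eta_i-\eta_{i+1})\tilde T_i\Bigr|\le C|\tilde T_j|+C\tilde{\mathcal N},$$
and $\mathcal N\le C\tilde{\mathcal N}$. The same argument with $1/\eta_j$ gives the reverse bound. This proves (6).

Since $T_k=D_k(\theta)$, (7) follows from Hardy's inequality $\sum_{j<k}T_j^2/j^2\le4\sigma_k^2(\theta)$. For (8), apply the Cauchy–Schwarz inequality to
$$D_k(z)=k^{z-\theta}T_k+(\theta-z)\int_1^k\frac{T_{[t]}}t\,t^{z-\theta}dt.\qquad\square$$

**Lemma 10.** *Assume $(\mathrm C_\theta)$. If $\theta>0$, then $\Delta_n=O_p(|D_k(\theta)|+\sigma_k(\theta))$ and*
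$$k^\theta\,\frac{x^F-X_{n,n}}{a(n/k)}\ \xrightarrow{d}\ \frac{\xi_1^\theta}{\theta}.\tag{9}$$
*If $\theta=0$ and $\sigma_k(0)\to0$, then $\Delta_n\to1$ in probability.*

**Proof:** We may take $X_{n-i+1,n}=U(\xi_{n+1}/\xi_i)$. Put $c_n:=k\xi_{n+1}/n$, so that $c_n/k\to1$ almost surely. Eventually $y_i:=c_n/\xi_i\ge1/2$ for all $i\le k$. Also $\sup_i(\xi_i/i+i/\xi_i)<\infty$ almost surely. Applying $(\mathrm C_\theta)$ at $y_i$ gives
$$c_n^\theta\,\frac{x^F-X_{n-i+1,n}}{Q(n/k)}=\xi_i^\theta+O_p(1)\,k^{-1/4}i^{\theta-1/4},$$
uniformly in $i\le k$. By the Cauchy–Schwarz inequality, $k^{-1/4}\sum_i|w_i|i^{\theta-1/4}\le\sqrt2\,\sigma_k(\theta)$. Thus
$$\Delta_n=\frac{Z_k(\theta)+O_p(\sigma_k(\theta))}{\xi_1^\theta+o_p(1)}.$$
The statements on $\Delta_n$ follow from (7) and from $Z_k(0)=1$. The case $i=1$, together with $Q(t)\sim a(t)/\theta$, gives (9). $\square$

**Lemma 11.** *Let $\phi\in L^2[1,k+1]$ be real with integral $1$. Put $w_i:=\int_i^{i+1}\phi$ and $\Phi(z):=\int t^z\phi(t)\,dt$. Then, for $\theta\ge0$,*
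$$\sigma_k(\theta)\le\|t^\theta\phi\|_2,\qquad|D_k(\theta)-\Phi(\theta)|\le C\|t^\theta\phi\|_2,$$
$$\|t^\theta\phi\|_2^2=\frac1{2\pi}\int_{\mathbb R}\bigl|\Phi(\theta-\tfrac12+\mathrm iy)\bigr|^2dy.$$

**Proof:** The first two statements follow from the Cauchy–Schwarz inequality, using $|t^\theta-i^\theta|\le Ct^{\theta-1}$ on $[i,i+1]$ for the second. The third is Plancherel's identity in the variable $\log t$. $\square$

**Proof of Theorem 2:**

*1 implies 2.* Take the Beta model and $k=[\sqrt n]$. Then $\Delta_n$ has the law of $Z_k(\theta)/\xi_1^\theta$, so $Z_k(\theta)=O_p(k^{-g(\theta)+\varepsilon})$. By (6) and the Paley–Zygmund inequality, the probability of $|Z_k(\theta)|\ge\|Z_k(\theta)\|_2/2$ is bounded away from zero. Hence $R_k(\theta)=O(k^{-g(\theta)+\varepsilon})$ for every $\varepsilon>0$.

*2 implies 3.* The functions $v_k:=\log|D_k|/\log k$, $k\ge2$, are subharmonic and vanish at $0$. By (8),
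$$|D_k(z)|\le C\,R_k(\theta)(1+|z|)(1+\log k)^{1/2}\,k^{(x-\theta+1/2)^+}.$$
So the $v_k$ are locally uniformly bounded above, and $u:=\limsup v_k$ satisfies (2). By (7), $u\le-g$ on $S$. The upper semicontinuous regularization $v$ of $u$ is subharmonic and equals $u$ q.e. (Ransford, 1995, Theorem 3.4.3). It satisfies (2), because the right-hand side is continuous in $z$, and $v(0)\ge u(0)=0$.

Note for later use that this argument works along any subsequence and does not need $g$ to be continuous.

*3 implies 1.* Fix a non-empty compact set $J\subset S$ and $\varepsilon\in(0,1)$. For all large $k$ we construct weights such that
$$|D_k(\theta)|+\sigma_k(\theta)\le k^{-g(\theta)+(5+\max_J|g|)\varepsilon},\qquad\theta\in J.\tag{10}$$
This suffices. Letting $J$ increase to $S$ and $\varepsilon$ decrease to $0$ along a suitable sequence, slowly enough with $k$, gives one array with $|D_k(\theta)|+\sigma_k(\theta)\le k^{-g(\theta)+o(1)}$ for each $\theta\in S$. Lemma 10 then applies.

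*Step 1: regularization.* The set $\mathcal E:=\{\theta\in J:v(\theta)\ge-g(\theta)+\varepsilon/2\}$ is compact and polar. If it is non-empty, Evans' theorem (Ransford, 1995, Section 5.5) provides a probability measure $\nu$ on $\mathcal E$ with $\int\log|\theta-s|\,\nu(ds)=-\infty$ for all $\theta\in\mathcal E$. Put
$$h(z):=\int\log|e^z-e^s|\,\nu(ds),$$
and put $h:=0$ if $\mathcal E$ is empty. Then $h$ is subharmonic, finite at $0$, equal to $-\infty$ on $\mathcal E$, and at most $x^++C$. For small $\eta>0$, the function $v_1:=v+\eta h$ therefore satisfies $v_1(0)>-\varepsilon$, $v_1<-g+\varepsilon$ everywhere on $J$, and
$$v_1(z)\le(1+\varepsilon)(x-\theta+\tfrac12)^+-g(\theta)+\varepsilon/2,\qquad z\in\mathbb C,\ \theta\in J.$$

Let $v_2\ge v_1$ be the convolution of $v_1$ with a smooth radial probability density of small support. It is smooth and subharmonic. By upper semicontinuity of $v_1$, continuity of $g$ and compactness of $J$, the support can be chosen so small that $v_2$ satisfies the same three inequalities, with $\varepsilon$ in place of $\varepsilon/2$. Choose $\delta\in(0,\varepsilon)$ such that $v_2>-\varepsilon$ on $|z|\le\delta$, and $v_2(z)<-g(\theta)+\varepsilon$ whenever $\theta\in J$ and $|z-\theta|\le\delta$.

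*Step 2: an entire function.* Theorem 4.4.2 of Hörmander (1990) states that, for $\varphi$ subharmonic on $\mathbb C$ and $\int|f|^2e^{-\varphi}<\infty$, the equation $\bar\partial u=f$ has a solution with
$$\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}.$$
Let $\chi$ be smooth, supported in $|z|<\delta$ and equal to $1$ near $0$. For $L>0$ take $f=\bar\partial\chi$ and $\varphi=2Lv_2+\log|z|^2$. The solution $u$ is holomorphic near $0$, and it vanishes at $0$ because $|z|^{-2}$ is not locally integrable. Thus $H:=\chi-u$ is entire, $H(0)=1$, and
$$\int|H|^2e^{-2Lv_2}(1+|z|^2)^{-3}\le Ce^{2L\varepsilon},$$
with $C$ independent of $L$. The mean value inequality for $|H|^2$ on discs of radius $\delta$ gives, for $\theta\in J$ and $z\in\mathbb C$,
$$|H(\theta)|\le Ce^{L(-g(\theta)+2\varepsilon)},\qquad|H(z)|\le C(1+|z|)^3e^{L\{(1+\varepsilon)(x-\theta+1/2)^+-g(\theta)+4\varepsilon\}}.\tag{11}$$
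Replacing $H(z)$ by $\frac12\bigl(H(z)+\overline{H(\bar z)}\bigr)$, we may assume that $H$ is real on $\mathbb R$.

*Step 3: the weights.* Choose $L$ so that $(1+\varepsilon)L+4=\log k$, and set
$$\Phi(z):=H(z)\Bigl(\frac{e^z-1}z\Bigr)^4.$$
Since $|(e^z-1)/z|\le Ce^{x^+}/(1+|z|)$, for each fixed $k$ we have $|\Phi(z)|=O\bigl(k^{x^+}/(1+|z|)\bigr)$ on $\mathbb C$. So $k^{-z/2}\Phi(z)$ has exponential type at most $\frac12\log k$ and is square integrable on the imaginary axis. By the Paley–Wiener theorem, $\Phi(z)=\int_1^kt^z\phi(t)\,dt$ for a real $\phi\in L^2[1,k]$, and $\int\phi=\Phi(0)=1$. Lemma 11 and (11) yield weights with
$$|D_k(\theta)|+\sigma_k(\theta)\le Ce^{L(-g(\theta)+4\varepsilon)},\qquad\theta\in J.$$
This implies (10) for large $k$. $\square$

**Proof of Corollary 3:** Let $v$ be as in Theorem 2. It is bounded above on vertical strips, so the finite function $x\mapsto\sup_yv(x+\mathrm iy)$ is convex by the three-lines theorem. This function is non-negative at $0$, hence lies above a line $cx$. By (2), $cx\le(x-\theta+1/2)^+-g(\theta)$ for all real $x$. Letting $x\to\pm\infty$ gives $c\in[0,1]$, and $x=\theta-1/2$ gives the bound on $g$. Conversely, if $S$ is polar, $v(z)=cx$ meets all the requirements. $\square$

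**Proof of Theorem 4:** Let $P(s)=\sum_{j=0}^dc_js^j$ be a real polynomial with $P(1)=1$, and let $k\ge e^{d+1}$. Apply Lemma 11 with $\phi(t)=c_j/t$ on $[e^j,e^{j+1})$ and $\phi=0$ elsewhere. Then $\Phi(z)=P(e^z)(e^z-1)/z$, and for $0\le\theta\le1/2$,
$$\sigma_k(\theta)\le I_\theta(P),\qquad|D_k(\theta)|\le C\bigl(|P(e^\theta)|+I_\theta(P)\bigr).\tag{12}$$
Here $I_\theta(P)^2:=\sum_jc_j^2e^{(2\theta-1)j}$ is the mean of $|P|^2$ on the circle $|s|=e^{\theta-1/2}$.

*Part 1.* Let $f_m(s):=((1+s)/2)^m$ on the closed unit disc and $f_m(s):=s^{-m}$ on $[1,\sqrt e]$. The union of these sets has connected complement, and $f_m$ is continuous on it and holomorphic in its interior. By Mergelyan's theorem there is a polynomial $P_m$ within $1/m$ of $f_m$ on this union. By symmetrizing and adjusting the constant term, we may take $P_m$ real with $P_m(1)=1$. Then $P_m(e^\theta)\to0$ for $0<\theta\le1/2$, and $I_\theta(P_m)\le I_{1/2}(P_m)\to0$ for $0\le\theta\le1/2$. Let $m\to\infty$ slowly enough with $k$, and apply (12) and Lemma 10.

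*Part 2.* Suppose that $R_k(\theta')$ is bounded along a subsequence. By (8), along it $D_k$ is locally uniformly bounded on the half-plane $x<\theta'-1/2$, which contains $0$. By (8) again, $D_k\to0$ on $x<\theta-1/2$. Vitali's theorem gives $D_k(0)\to0$ along the subsequence, contradicting $D_k(0)=1$.

*Part 3.* The disc $|s|\le e^{\beta-1/2}$ and the segment $[1,\sqrt e]$ are disjoint. By Runge's theorem there is a real polynomial $p$ that is within $1/4$ of $1/(s-1)$ on the disc and within $1/4$ of $1$ on the segment. Let $d$ be the degree of $P(s):=1-(s-1)p(s)$. Then $P(1)=1$, $|P|\le1/2$ on the disc, and $0\le P(e^\theta)\le1-3\theta/4$ for $0\le\theta\le1/2$.

Apply (12) to $P^m$ with $m=[(\log k-1)/d]$. Since $1/2\le e^{-3\theta/4}$, we obtain
$$\sigma_k(\theta)\le2^{-m},\qquad|D_k(\theta)|+\sigma_k(\theta)\le Ck^{-3\theta/(4d)},\qquad0\le\theta\le\beta.$$
Lemma 10 completes this part.

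*Part 4.* Suppose that $R_k(\theta_1)\le k^{-\eta}$ along a subsequence, for some $\theta_1\in(0,1/2)$ and $\eta>0$. The proof that 2 implies 3 in Theorem 2 gives a subharmonic $v$ such that:

- $v(0)\ge0$, and $v\le0$ q.e. on $(0,1/2)$;
- $v(z)\le x^+$, by letting $\theta\uparrow1/2$ in (2);
- $v\le-\eta$ on the line $x=-1/2$, by (2) at $\theta_1$.

The three-lines theorem gives $v(z)\le2\eta x$ for $-1/2\le x\le0$.

Now consider either of the two quarter discs $\{|z|<1/4,\ x>0,\ \pm\operatorname{Im}z>0\}$. We have $v\le0$ q.e. on its straight sides and $v\le1/4$ on its arc. By the extended maximum principle (Ransford, 1995, Theorem 3.6.9), $v$ is at most the harmonic measure of the arc. The map $z\mapsto z^2$ shows that this measure is $O(|z|^2)$. Averaging over the circle $|z|=r$, we get
$$0\le v(0)\le Cr^2-2\eta r/\pi,$$
which is false for small $r$. $\square$

**Proof of Theorem 5:** Take $b=\alpha$ in part 1 and $b=\beta$ in part 2. Put $\ell(z):=x-b+1/2$, $\Omega:=\{\ell>0\}$ and $\tau:=\tau_b$. We use the following classical facts (Doob, 1984).

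- Almost surely, $W$ misses a given polar set at all positive times.
- If $u$ is subharmonic on $\mathbb C$ and bounded above on $\bar\Omega$, then $u(0)\le Eu(W_\tau)$.
- If $f$ is positive and harmonic on $\Omega$, its balayage $f^S(z):=E_z[f(W_\tau);W_\tau\in S]$ is superharmonic on $\Omega$ and harmonic off $S$. It satisfies $f^S\le f$, with equality q.e. on $S$. It vanishes identically if $S$ is polar, and is positive otherwise.

*Part 1.* By (9), the stated rate corresponds to the gain $g(\theta)=\kappa-\theta$. In terms of $u:=v-x+\kappa$, Theorem 2 asks for a subharmonic $u$ with
$$u(0)\ge\kappa,\qquad u\le0\ \text{ q.e. on }S,\qquad u\le\max(1/2,\alpha-x)\ \text{ on }\mathbb C.$$
Any such $u$ satisfies $\kappa\le Eu(W_\tau)\le\frac12P(W_\tau\notin S)$.

Conversely, let $u:=(1-1^S)/2$ on $\Omega$ and $u:=\alpha-x$ elsewhere. Since $2\ell\ge1$ on $S$, we have $1^S\le2\ell$. Thus $\alpha-x\le u\le1/2$ on $\Omega$. At points of $\partial\Omega$ the function $u$ is therefore continuous, and it satisfies the mean value inequality there because it dominates the harmonic function $\alpha-x$ with equality on $\partial\Omega$. Hence $u$ is subharmonic on $\mathbb C$, and it meets the requirements with $u(0)=\kappa(S)$.

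We have $\kappa(S)=1/2$ exactly when $1^S(0)=0$, that is, when $S$ is polar. If $S=[\alpha,\infty)$, the map $z\mapsto\arccos(1+2(z-\alpha))$ sends $\Omega\setminus S$ conformally onto the strip with real part in $(0,\pi/2)$. It sends $\partial\Omega$ to the right side of the strip and $S$ to the left side. Hence $P(W_\tau\notin S)=\frac2\pi\arccos(1-2\alpha)$, which is (3).

*Part 2.* Let the constant gain $g_0$ be attainable, with $v$ as in Theorem 2. Then $u:=v+g_0-\ell$ is at most $0$ on $\bar\Omega$ and at most $-\ell$ q.e. on $S$. So $g_0-\ell(0)\le u(0)\le-E\ell(W_\tau)$, that is, $g_0\le-E\operatorname{Re}W_\tau$.

Conversely, let $u:=\ell-\ell^S$ on $\Omega$ and $u:=0$ elsewhere. Then $0\le u\le\ell^+$, so $u$ is subharmonic on $\mathbb C$ as before, and $u=0$ q.e. on $S$. Thus $v:=u-u(0)$ shows that the gain $u(0)=-E\operatorname{Re}W_\tau$ is attainable. Finally, $u$ is non-negative and harmonic on the connected set $\Omega\setminus S$, and it is not identically zero because $\ell^S\le1/2$. Hence $u(0)>0$. $\square$

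## 7 APPENDIX B: Properties of the explicit weights

**Proof of Proposition 7:** Put $N:=k+1=e^{\pi\lambda}$ and $\kappa:=\kappa_\alpha$. Since $\cos\pi\alpha>1-2\alpha$ on $(0,1/2)$, we have $\kappa>\alpha$. We use the classical integrals (Gradshteyn and Ryzhik, 2007, 6.611 and 6.576)
$$\int_0^\infty e^{-s\cos\omega}K_{\mathrm i\lambda}(s)\,ds=\frac{\pi\sinh\lambda\omega}{\sin\omega\,\sinh\pi\lambda},\qquad\int_0^\infty K_{\mathrm i\lambda}(s)^2ds=\frac{\pi^2}{4\cosh\pi\lambda}.$$
The first holds for $0<\omega<\pi$ and, by analytic continuation, for imaginary $\omega$.

Let $\phi_0(t):=t^{-\alpha-1/2}K_{\mathrm i\lambda}(\frac12\log(N/t))$ on $(0,N)$. The substitution $t=Ne^{-2s}$ gives
$$\int_0^Nt^{2\alpha}\phi_0^2\,dt=O(1/N),\qquad\int_0^Nt^\theta\phi_0\,dt=\frac{2\pi N^{\theta-\alpha+1/2}}{\sinh\pi\lambda}\,\frac{\sinh\lambda\omega}{\sin\omega},\tag{13}$$
where $\cos\omega=1+2(\theta-\alpha)$.

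For $\theta=0$ we have $\omega=\pi\kappa$, so the second integral is positive and of exact order $N^{\kappa-\alpha-1/2}$. For $\theta\ge\alpha$, $\omega$ is imaginary, and the last ratio in (13) has modulus at most $\min(\lambda,1/\sinh|\omega|)$. By the Cauchy–Schwarz inequality, $\int_0^1|\phi_0|=O(N^{-1/2})$. Since $\kappa>\alpha$, the normalizing constant $\int_1^N\phi_0$ is also positive and of exact order $N^{\kappa-\alpha-1/2}$ for large $k$.

Apply Lemma 11 to $\phi:=\phi_0/\int_1^N\phi_0$ on $[1,N]$. For $\theta\ge\alpha$ we have $\|t^\theta\phi\|_2\le N^{\theta-\alpha}\|t^\alpha\phi\|_2\le CN^{\theta-\kappa}$. Hence
$$\sigma_k(\theta)\le Ck^{\theta-\kappa},\qquad|D_k(\theta)|\le Ck^{\theta-\kappa}\bigl(1+\min(\lambda,1/\sinh|\omega|)\bigr),\tag{14}$$
uniformly on compact subsets of $[\alpha,\infty)$. Lemma 10 gives the result. $\square$

**Proof of Corollary 8:** Take $b=1/\delta$ and represent the o.s. as in Lemma 10. By (5),
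$$x^F-\hat x_w=\int\xi_{n+1}^{-\theta}Z_k(\theta)\,\mu_b(d\theta)+O_p\Bigl((k/n)^b\sum_i|w_i|\Bigr).$$
Since $\sum_i|w_i|\le\sqrt k\,\sigma_k(\alpha)=O(\sqrt k)$, the remainder is $O_p(n^{-1/2})$. On the event $\xi_{n+1}\ge n/2$, the integral is bounded in modulus by $\int(2/n)^\theta|Z_k(\theta)|\,|\mu_b|(d\theta)$. By (7) and (14), the expectation of this bound is
$$O\bigl((k/n)^\alpha k^{-\kappa_\alpha}\log k\bigr)=O(n^{-\kappa_\alpha+\delta}).$$

It remains to check (5). Models 1, 3 and 4 have, respectively,
$$Q_1(t)=(t^{1/\tau_2}-1)^{-1/\tau_1},\qquad Q_3=Q_1/(1+Q_1),\qquad Q_4(t)=t^\gamma,$$
where $\tau_1,\tau_2>0$ are the model parameters. Each has an expansion to any order in powers $t^{-\theta}$ with $\theta\ge-\gamma$.

In Model 2, $X=-1/(e^Y-1)$, where $Y$ is Gamma distributed with shape $2$ and scale $|\gamma|$. Thus
$$Q_2(t)=\sum_{j\ge1}e^{-j|\gamma|y},\qquad\text{where }y>0\text{ solves }y-\log(1+y)=\log t.$$
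The function $y-\log(1+y)$ is the Laplace exponent of a unit drift minus a standard gamma subordinator. The first passage time $\zeta_c$ of this process above a level $c>0$ satisfies $\zeta_c\ge c$ and $Et^{-\zeta_c}=e^{-cy}$ (Bertoin, 1996, Theorem VII.1). Let $\mu_b$ be the sum over $j$ of the laws of $\zeta_{j|\gamma|}$, restricted to $[\alpha,b]$. This measure is finite, and the remainder in (5) is at most $\sum_jt^{-\max(b,\,j|\gamma|)}=O(t^{-b})$. $\square$
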